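\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\theoremstyle{plain} \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\one{\mathbf 1}
\def\eps{\varepsilon}

\begin{document}

\title[Smoothness of the locus of global minima]{How smooth must a neural network be for its global minima to form a manifold?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cooper showed that if a neural network with $n$ parameters and a smooth activation function is trained on $d<n$ generic data points, then the locus $M$ of zero loss is a manifold of dimension $n-d$. The proof uses $n-d+1$ derivatives. We determine how many are needed. For one hidden layer of width at least $d-2$ and inputs in $\R^p$, the answer is exactly $(d-2)\min(p+1,d)$. With any less smoothness, $M$ can fail to be locally connected on an open set of data. If $p\ge d-1$, a single monotone activation function makes $M$ singular for almost every data set, at every width at least $d-1$. For wide networks with $T\ge2$ hidden layers and $p\geq d-1$, the answer jumps to $Td^3$, up to an absolute constant factor.
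\end{abstract}
\maketitle

\section{Introduction}

The global minima of an overparameterized neural network are often pictured as a smooth manifold, with the loss growing quadratically in the normal directions. This picture rests on a theorem of Cooper \cite{cooper}. If the network has $n$ parameters, there are $d<n$ data points, and the activation function $\sigma$ is $C^\infty$, then after an arbitrarily small change to the data, the zero locus $M$ of the loss is empty or a submanifold of dimension $n-d$.

The proof applies Sard's theorem to a map $\R^n\to\R^d$, so it asks for one more derivative of $\sigma$ each time a parameter is added. One might expect this to be an artifact of the method. The map is built from a single function of one variable, and in one variable Sard's theorem needs just one derivative. In this paper we show that no fixed number of derivatives is enough, even for monotone $\sigma$. The number required stops growing with the width, but for high-dimensional inputs it is quadratic in $d$ when there is one hidden layer and cubic in $d$ when there are more. Our counterexamples persist on open sets of data, so perturbing the inputs and labels does not remove them.

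In Section \ref{upper}, we prove the upper bounds against which our examples are measured. For one hidden layer and inputs in $\R^p$, it suffices that $\sigma$ have
$$\kappa=(d-2)\min(p+1,d)$$
continuous derivatives. For $T$ hidden layers and $d\ge6$, it suffices that it have $Td^3$. These bounds come from discarding neurons as in Carath\'eodory's theorem, an idea applied to regularized deep networks by Jacot et al.\ \cite{jacot}.

In Section \ref{cantor}, we construct functions of one variable whose critical values solve a given equation for an open set of parameters. This builds on the classical examples of Whitney \cite{whitney} and Grinberg \cite{grinberg}.

Sections \ref{shallow} and \ref{deep} contain the main results. In Section \ref{shallow}, we show that $\kappa$ cannot be replaced by any smaller real number. In Section \ref{deep}, we show that $(T-1)d^3/50$ derivatives are not enough for $T\ge 2$ hidden layers.

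\subsection{Assumptions}
Networks are fully connected, with $T$ hidden layers, a bias at every neuron, and one affine output neuron. The data are $(x_i,y_i)\in\R^p\times\R$ for $1\le i\le d$, with $d\ge3$. If $f_\theta$ is the function computed with parameters $\theta\in\R^n$, we write
$$F(\theta)=(f_\theta(x_1),\dots,f_\theta(x_d)),\qquad L=|F-y|^2,\qquad M=F^{-1}(y).$$
When $y$ is a regular value of $F$, the locus $M$ is empty or a submanifold of dimension $n-d$, and the Hessian $2\,dF^{\top}dF$ of $L$ has rank $d$ along it.

We call $\sigma$ \emph{rectified} if it vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$. This is the class for which \cite{cooper} has its strongest results. For $s$ not an integer, $C^s$ means $C^{\lfloor s\rfloor}$ with top derivative locally H\"older of exponent $s-\lfloor s\rfloor$. We use Sard's theorem \cite{sard} in this form: the critical values of a $C^k$ map $\R^n\to\R^d$ have measure zero if $k\ge\max(1,n-d+1)$.

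\section{Smoothness of the locus $M$ - sufficient conditions}\label{upper}

\subsection{Critical points of $F$}
Evaluated on the data, a hidden neuron $u$ has an \emph{input} $z_u\in\R^d$ and an \emph{output} $\sigma(z_u)\in\R^d$. Let $\one$ be the all ones vector. Let $V_0\subset\R^d$ be spanned by $\one$ and the $p$ coordinate functions of the $x_i$, and let $V_\ell$ be spanned by $\one$ and the outputs of layer $\ell$. The inputs available to a neuron in layer $\ell+1$ are exactly the vectors of $V_\ell$.

Given $\lambda\in\R^d$, define vectors $\delta_u\in\R^d$ by backpropagation. The output neuron has $\delta=\lambda$, and a hidden neuron has
$$\delta_u=\sigma'(z_u)\odot\sum_{u'}w_{uu'}\delta_{u'},$$
where $\odot$ is the entrywise product and $w_{uu'}$ is the weight of the edge $u\to u'$. The derivative of $\lambda\cdot F$ in $w_{uu'}$ is the inner product of $\delta_{u'}$ with the output of $u$. Its derivative in the bias of $u'$ is $\delta_{u'}\cdot\one$. So $\theta$ is a critical point of $F$ if and only if, for some $\lambda\ne0$,
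\begin{equation}\label{crit}
\delta_u\perp V_{\ell-1}\quad\text{for every neuron $u$ in layer $\ell$},\qquad 1\le\ell\le T+1.
\end{equation}

\subsection{Bounds that do not depend on the width}

\begin{theorem}\label{suff}
Fix any inputs $x_i\in\R^p$ and any widths. Almost every $y\in\R^d$ is a regular value of $F$ in each of the following cases.
\begin{enumerate}
\item[(a)] $T=1$ and $\sigma\in C^\kappa$, where $\kappa=(d-2)\min(p+1,d)$.
\item[(b)] $d\ge6$ and $\sigma\in C^{Td^3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y=F(\theta)$, where $\theta$ and $\lambda\neq0$ satisfy \eqref{crit}.

(a) Every neuron with nonzero outgoing weight has $\sigma'(z)\odot\lambda\perp V_0$. The outputs of these neurons, with $\one$, span a subspace of $\lambda^\perp$ containing $y$. Choose $r\le d-2$ of them which still span it together with $\one$. Then $y$ is a value of the map
$$V_0^r\times\R^{r}\times\R\to\R^d,\qquad (z,m,b)\mapsto \sum_{j=1}^r m_j\sigma(z_j)+b\one,$$
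at a point where $\lambda$ annihilates the derivative. Since $\dim V_0\le\min(p+1,d)$, the domain has dimension at most $\kappa+d-1$. Sard's theorem applies to each of these finitely many maps.

(b) Discarding redundant input coordinates does not change the critical values, so assume that $\one$ and the coordinate functions are a basis of $V_0$. Regard biases as weights of edges leaving a constant node, with output $\one$, in each layer. In hidden layer $\ell$, choose a set $P_\ell$ of nodes, including the constant one, whose outputs are a basis of $V_\ell$. Also choose a set $Q_\ell$ of neurons whose vectors $\delta_u$ are a basis of the span $U_\ell$ of all the $\delta_u$ in that layer. Let $P_0$ be all of layer $0$, and let $Q_{T+1}$ consist of the output neuron. By \eqref{crit},
$$|P_\ell|+|Q_{\ell+1}|\le d.$$

First we remove every edge $u\to u'$ with $u\notin P_\ell$ and $u'\notin Q_{\ell+1}$. There is a linear relation among the outputs of $P_\ell\cup\{u\}$, with coefficients $\alpha_a$ and $\alpha_u=1$. There is also one among the vectors $\delta_b$ for $b\in Q_{\ell+1}\cup\{u'\}$, with coefficients $\beta_b$ and $\beta_{u'}=1$. Subtract $w_{uu'}\alpha_a\beta_b$ from each $w_{ab}$. This sets $w_{uu'}$ to zero, touches no other edge of the same kind, and changes no $z$ and no $\delta$.

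Call a neuron of layer $\ell$ \emph{extra} if it is not in $P_\ell\cup Q_\ell$. It now has edges only from $P_{\ell-1}$ and to $Q_{\ell+1}$. Associate to it the vector
$$\Big( (w_{ub}\,\sigma(z_u))_{b\in Q_{\ell+1}},\ (w_{au}\,\delta_u)_{a\in P_{\ell-1}}\Big)\in V_\ell^{Q_{\ell+1}}\times U_\ell^{P_{\ell-1}}.$$
This space has dimension at most $d^2/4+d^2/4$. So the sum of these vectors over the extra neurons of the layer equals a linear combination of them with at most $d^2/2$ nonzero coefficients $t_u$. Multiply the outgoing weights of each extra neuron $u$ by $t_u$. By forward induction, no $z$ changes and neither does $F$. By backward induction, $\delta_u$ is multiplied by $t_u$ if $u$ is extra, and is otherwise unchanged. Thus \eqref{crit} still holds, and we may delete the neurons with $t_u=0$.

Each hidden layer now has at most $w=d^2/2+2d$ neurons, and at most $dw$ nonzero parameters enter it. So $y$ is a critical value of the restriction of $F$ to a coordinate subspace of dimension at most $Tdw+w+1$. This is at most $Td^3$ when $d\ge6$. There are finitely many such subspaces, and Sard's theorem applies to each.
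\end{proof}

\section{Critical values can solve equations}\label{cantor}

Our examples reduce the existence of a critical point over $y$ to one equation in $N$ unknowns, each of which must be a critical value of $\sigma$. Here we show that such an equation can be solved with any smoothness below $N$. The passage from a Cantor set to a function in Step 2 is classical; see \cite{kaufman, batesnorton}.

\begin{lemma}\label{solve}
Let $N\ge2$, $N-1<s<N$ and $\eps>0$. Let $\Phi(\tau,y)$ be a $C^1$ function near $(\tau^*,y^*)\in\R^N\times\R^d$. Suppose that at this point $\Phi=0$ and every $\partial\Phi/\partial\tau_i$ is nonzero. Put $J_i=(\tau_i^*-\eps,\tau_i^*+\eps)$.

Then there are a neighborhood $Y$ of $y^*$ and $C^s$ functions $\psi_i:\R\to\R$, with $\psi_i$ equal to the identity outside $J_i$, such that for each $y\in Y$ the set
$$Z_y=\{z:\Phi(\psi_1(z_1),\dots,\psi_N(z_N),y)=0\}$$
contains a point $z$ with $z_i\in J_i$, $\psi_i(z_i)\in J_i$ and $\psi_i'(z_i)=0$ for all $i$. In addition, we can arrange either one of the following.
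\begin{enumerate}
\item[(i)] Every $\psi_i$ is strictly increasing.
\item[(ii)] For each $y\in Y$, the set $Z_y$ is not locally connected at $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $\tau^*=0$. After shrinking $\eps$, there are $K\ge1$ and a ball $Y_0$ about $y^*$ with $1/K\le|\partial\Phi/\partial\tau_i|\le K$ on $[-\eps,\eps]^N\times Y_0$.

\emph{Step 1: Cantor sets.} For a small $\rho\in(0,1/2)$, put $D=\lceil K^2/\rho\rceil$ and $\eps_t=\eps\rho^t/(8K^2)$. Define
$$C_i=\Big\{\sum_{t\ge1,\ t\equiv i \bmod N}k_t\eps_t\ :\ k_t\in\mathbb Z,\ |k_t|\le D\Big\}\subset[-\eps/2,\eps/2].$$
Let $Y=\{y\in Y_0:|\Phi(0,y)|<K\eps_0\}$. For $y\in Y$ we choose the digits $k_1,k_2,\dots$ in turn. Suppose the first $t-1$ digits give a point where $|\Phi|\le K\eps_{t-1}$. Moving the coordinate $i\equiv t$ by at most $K^2\eps_{t-1}$ reaches a zero of $\Phi$. Round this displacement toward $0$ to a multiple $k_t\eps_t$. Then $|k_t|\le D$, and $|\Phi|\le K\eps_t$ at the new point. In the limit we obtain $\tau\in\prod C_i$ with $\Phi(\tau,y)=0$.

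Let $t=i+\nu N$ with $\nu\ge0$. A piece of $C_i$ on which the digits up to $k_t$ are fixed has diameter at most $4D\rho^N\eps_t$. For small $\rho$ this is at most $\eps_t/2$. Hence the gaps of $C_i$ come in generations: generation $t$ consists of $2D(2D+1)^\nu$ gaps of a common length $g_t\in[\eps_t/2,\eps_t]$, and every point of $C_i$ is within $g_t$ of one of them. Since $N/s>1$, we can also take $\rho$ so small that $(2D+1)\rho^{N/s}<1$. Then $C_i$ has measure zero, and its gaps $G$ satisfy $\sum_G|G|^{1/s}<\infty$.

\emph{Step 2: functions.} Let $[a,b]$ be the convex hull of $C_i$. Put
$$\chi_i(v)=a+A\int_a^v\sum_G|G|^{1/s-1}1_G,$$
with $A$ chosen so that $\chi_i(b)=b$. This is a homeomorphism of $[a,b]$ which maps each gap $G$ to an interval of length $A|G|^{1/s}$.

Fix a smooth $S:[0,1]\to\R$ with $S(0)=0$, $S(1)=1$, and all derivatives vanishing at both ends. If $\chi_i(G)=(\alpha,\beta)$, let
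$$\phi_G(z)=\frac{|G|}{\beta-\alpha}\,S'\Big(\frac{z-\alpha}{\beta-\alpha}\Big)$$
on $(\alpha,\beta)$, and let $\phi_G=0$ elsewhere. Its $r$th derivative is $O((\beta-\alpha)^{s-1-r})$. In particular, the $(N-2)$nd derivatives are uniformly H\"older of exponent $s-N+1$. The intervals $\chi_i(G)$ are disjoint, so $\sum\phi_G$ converges in $C^{N-2}$ and its sum is in $C^{s-1}$. Thus $\psi_i(z)=a+\int_a^z\sum\phi_G$ is $C^s$ on $[a,b]$.

Because $C_i$ has measure zero and $\int\phi_G=|G|$, we have
$$\psi_i(\chi_i(v))=v,\qquad\psi_i'(\chi_i(v))=0\qquad(v\in C_i).$$
The derivatives of orders $1,\dots,N-1$ vanish at $a$ and $b$. So $\psi_i$ has a $C^s$ extension which is strictly increasing on either side of $[a,b]$ and is the identity outside $J_i$. The required point is $z_i=\chi_i(\tau_i)$. If $S'>0$ on $(0,1)$, we obtain (i), because the intervals $\chi_i(G)$ are dense in $[a,b]$.

\emph{Step 3: property} (ii). Put $\xi=\rho^N/(4NK^2)$. Choose $S$ so that for every $u\in[-1,2]$ and each sign, there is a closed subinterval of $(0,1)$ on which $\pm(S-u)$ has its maximum in $(0,\xi]$ and is at most $-1$ at both ends. Finitely many large oscillations achieve this, with a peak and a trough at each height in a fine grid.

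Take $N$ consecutive large values of $t$. For the one with $t\equiv i$, choose a gap $G_i$ of generation $t$ within $|G_i|$ of $\tau_i$. On $\chi_i(G_i)$, the function $\psi_i-\tau_i$ is a reparameterization of $|G_i|(S-u)$ for some $u\in[-1,2]$. Use the sign of $\partial\Phi/\partial\tau_i$ to select a closed interval $B_i\subset\chi_i(G_i)$ as above.

By the mean value theorem, on the box $B=\prod B_i$ the function defining $Z_y$ is a sum of the terms $\pm(\psi_i-\tau_i)$ with coefficients in $[1/K,K]$. It is positive where all these terms are maximal. On $\partial B$ it is at most
$$-K^{-1}\min_i|G_i|+NK\xi\max_i|G_i|<0,$$
since $\min|G_i|\ge\frac12\rho^N\max|G_i|$. So $Z_y\cap B$ is nonempty, compact, and open in $Z_y$. These boxes avoid $z$ and converge to $z$ as $t\to\infty$. Therefore $z$ has no connected neighborhood in $Z_y$.
\end{proof}

\section{Singularities of the locus $M$ - shallow case}\label{shallow}

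\subsection{From critical points to singular points}
A level set can be smooth even though it contains critical points. The following lemma excludes this in our examples. Call a neuron \emph{idle} if its weights are all zero and its bias is $-1$.

\begin{lemma}\label{singular}
Let $\sigma\in C^1$, and let $T$ be arbitrary. Suppose $\theta\in M$ and $\lambda\ne0$ satisfy \eqref{crit}, with $V_T=\lambda^\perp$. Suppose also that layer $T$ has an idle neuron, and that $\lambda\cdot\sigma(z)\ne0$ for some $z\in V_{T-1}$. Then $M$ is not a $C^1$ submanifold of $\R^n$.
\end{lemma}

\begin{proof}
Let $m$ be the outgoing weight of the idle neuron. Keeping $m=0$, move its incoming parameters along a segment, so that its input $z_t$ goes from $-\one$ to $z$. This gives a path $\theta_t$ in $M$. The partial derivatives of $F$ in the parameters other than $m$ are constant along the path, so at $\theta_t$,
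$$d(\lambda\cdot F)=(\lambda\cdot\sigma(z_t))\,dm.$$
Let $t_0$ be the infimum of the $t$ with $\lambda\cdot\sigma(z_t)\ne0$. If $M$ were a $C^1$ submanifold, $dm$ would vanish on its tangent space at each such $\theta_t$, and by continuity at $\theta_{t_0}$.

However, $\sigma(z_{t_0})$ lies in $\lambda^\perp$, which is spanned by $\one$ and the outputs of the other neurons of layer $T$. A change in $m$ can therefore be cancelled by changing the other parameters of the output neuron. So $M$ contains a line through $\theta_{t_0}$ along which $dm\neq 0$, a contradiction.
\end{proof}

\subsection{Sharpness of $\kappa$}
Consider one hidden layer of width $h$, and let $\kappa=(d-2)\min(p+1,d)$ as before. Open sets of data are open subsets of $(\R^p\times\R)^d$, so both inputs and labels may vary.

\begin{theorem}\label{mainshallow}
Let $s<\kappa$.
\begin{enumerate}
\item[(a)] There are $\sigma\in C^s$ and a nonempty open set of data on which, for every $h\ge d-2$, the locus $M$ is not locally connected.
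\item[(b)] If $p\ge2$, there are a rectified $\sigma\in C^s$ and a nonempty open set of data on which, for every $h\ge d-1$, the locus $M$ is nonempty and is not a $C^1$ submanifold.
\item[(c)] If $p\ge d-1$, the open set in {\rm(b)} can be taken to consist of all data with affinely independent inputs and distinct labels.
\end{enumerate}
\end{theorem}

\begin{remark}
If $h=d-2$ and $p\le d-1$, then $\kappa=n-d+1$. For these networks, every derivative used in the proof of \cite[Theorem 2.1]{cooper} is necessary.
\end{remark}

The following count explains the value of $\kappa$. It is not used in the proof.

{\bf Heuristic:} The outputs of $d-2$ neurons span a hyperplane together with $\one$. If $\sigma'$ vanishes at all their inputs, the whole hyperplane consists of critical values. Each neuron controls $\min(p+1,d)$ of its inputs freely, and the critical values of a $C^s$ function can have dimension $1/s$. This gives a family of hyperplanes of dimension $\kappa/s$, which can sweep out an open set when $s<\kappa$.

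\begin{proof}
We may assume $s>\kappa-1$. Put $q=\min(p+1,d)$ and $r=d-2$. For $v^1,\dots,v^r\in\R^d$, consider
$$\Phi=\det(\one,v^1,\dots,v^r,y)=\lambda(v)\cdot y.$$
At a point where $y=b\one+\sum m_jv^j$, we have
\begin{equation}\label{partials}
\Phi=0,\qquad \partial\Phi/\partial v^j_i=-m_j\lambda_i(v).
\end{equation}
In each part we choose such a base point $(v,y^*)$ with all $m_j$ and $\lambda_i$ nonzero. We \emph{mark} $q$ entries of each $v^j$ and hold the others fixed. We then apply Lemma \ref{solve} to the $N=rq=\kappa$ marked entries, with $\eps$ so small that every $\lambda_i$ remains nonzero. All neurons after the first $r$ will be idle.

(a) Take $\lambda\perp\one$ with no zero entry, complete $\one$ to a basis $\one,v^1,\dots,v^r$ of $\lambda^\perp$, and let $y^*=\sum v^j$. Mark the first $q$ entries of each $v^j$, and take the functions $\psi_{ij}$ from Lemma \ref{solve}(ii).

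Choose distinct points $x_i$, the first $q$ of them affinely independent. Choose $z^1,\dots,z^r\in V_0$ whose $rd$ entries are positive and distinct. On small disjoint intervals about these entries, fixed before $\eps$ is chosen, define
$$\sigma(z^j_i+t)=\begin{cases}\psi_{ij}(v^j_i+t),&i\le q,\\ v^j_i,&i>q.\end{cases}$$
Let $\sigma=0$ on $(-\infty,0]$, and extend smoothly.

For small $\eps$ and all nearby choices of the $x_i$, the marked inputs of each neuron can be moved independently by up to $\eps$, while its other inputs stay inside the intervals where $\sigma$ is constant. For $y\in Y$, place the marked inputs at the point supplied by the lemma, translated as in the definition of $\sigma$.

Near these parameters, the idle neurons have output zero, and the marked inputs are part of a linear coordinate system. The network can fit $y$ if and only if $\Phi=0$. In that case $b,m_1,\dots,m_r$ are unique and depend continuously on the marked inputs. So $M$ is locally homeomorphic to the product of $Z_y$ and a Euclidean space, and it is not locally connected.

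(b) Now $q\ge3$. Choose the $x_i$ close to the cyclically ordered vertices of a convex $d$-gon in a plane, with any $q$ of them affinely independent. Let $A_j=\{j,\dots,j+q-1\}$, with indices modulo $d$. For each $j\leq r$, some $z^j\in V_0$ is positive on $A_j$ and negative elsewhere. Put $v^j=\max(z^j,0)$ and mark its entries in $A_j$. As $z^j$ varies, they range over an open subset of $\R^{A_j}$.

We claim that each $\lambda_i(v)$ is a nonzero polynomial in the marked entries. Pick $i'\neq i$, and let $\pi$ be the increasing bijection from $\{1,\dots,r\}$ to $\{1,\dots,d\}\setminus\{i,i'\}$. Then $\pi(j)\in\{j,j+1,j+2\}\subset A_j$. Taking $v^j$ to be the $\pi(j)$th standard basis vector gives $\lambda_i=\pm1$, which proves the claim.

We can therefore choose the $z^j$ so that all $\lambda_i$ are nonzero and the marked entries are distinct. Let $y^*=\sum v^j$. Apply Lemma \ref{solve}(i), with the intervals $J_i$ positive and well separated. Let $\sigma=\psi_i$ on $J_i$, and let $\sigma(z)=\max(z,0)$ elsewhere. This function is rectified.

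For nearby $x_i$ and $y\in Y$, place the marked inputs at the point supplied by the lemma. The other inputs remain negative if $\eps$ is small. Then $V_1$ is a hyperplane $\lambda^\perp$ containing $y$, so we can choose the output parameters to get $\theta\in M$. Every hidden neuron has $\sigma'(z)=0$, so \eqref{crit} holds. A small change in one marked input of a neuron makes $\lambda\cdot\sigma(z)$ nonzero. Hence Lemma \ref{singular} applies.

(c) For affinely independent inputs we have $V_0=\R^d$, so the construction does not depend on the $x_i$, and all entries are marked. Let $y^*$ have distinct entries. No standard basis vector lies in the span of $\one$ and $y^*$, so some $\lambda$ orthogonal to both has no zero entry. Choose a generic basis $\one,v^1,\dots,v^r$ of $\lambda^\perp$ with positive entries. The entries of the $v^j$ are then distinct, and all the coefficients $m_j$ of $y^*$ are nonzero.

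As in (b), we obtain a neighborhood $Y$ of $y^*$ and a suitable modification of ReLU on a compact interval in $(0,\infty)$. Countably many such $Y$ cover the labels with distinct entries. Adding one constant to all inputs and outputs of the $r$ neurons does not change $V_1$. So we may translate the modifications along the graph of ReLU until they occupy disjoint intervals tending to infinity. The resulting $\sigma$ serves all the sets $Y$ at once.
\end{proof}

\section{Singularities of the locus $M$ - deep case}\label{deep}

Now let $d\ge6$, and consider $T\ge2$ hidden layers, each of width at least $\max(d,d^2/8)$.

\begin{theorem}\label{maindeep}
Let $s=(T-1)d^3/50$. There are a rectified $\sigma\in C^s$ and a nonempty open set $Y\subset\R^d$ such that, for all affinely independent inputs and all $y\in Y$, the locus $M$ is nonempty and is not a $C^1$ submanifold. If $T\ge3$, the same holds with $s=(T-2)d^3/50$ for all distinct inputs, in every dimension $p\ge1$.
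\end{theorem}

{\bf Heuristic:} In Section \ref{shallow}, about $d^2$ critical values of $\sigma$ determine the position of one hyperplane. In a deep network we can make $V_\ell$ an intersection of about $d/6$ hyperplanes, each controlled by its own critical values. One neuron per hyperplane, with nonzero slope, relays the position of that hyperplane to the next layer. In this way the critical values used in all layers enter a single equation for $y$.

\begin{proof}
Put $c=\lfloor d/6\rfloor$ and $e=d-2c$. Then $c\ge d/11$, $e\ge2d/3$ and $e-2\ge d/3$, so
$$N=(T-1)\,c\,e\,(e-2)>(T-1)d^3/50.$$
We prove the first statement for any $s\in(N-1,N)$.

Divide the data indices into a set $I$ of size $e$ and $c$ pairs $\{j,\bar j\}$, $1\le j\le c$. Write $v_I$ for the restriction of $v\in\R^d$ to $I$, and put $\Delta_jv=v_{\bar j}-v_j$. Given $\gamma=(\gamma_1,\dots,\gamma_c)$, where each $\gamma_j\in\R^I$ has sum zero, let
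$$V(\gamma)=\{v\in\R^d:\Delta_jv=\gamma_j\cdot v_I\text{ for all }j\}.$$
This space contains $\one$. Restriction maps it onto $\R^I$, with kernel spanned by the indicator vectors of the pairs. We will arrange that $V_\ell=V(\gamma^\ell)$ for $1\le\ell<T$.

\medskip
\emph{Step 1: a base configuration.} Choose pairwise nonproportional $\mu_1,\dots,\mu_c\in\R^I$ with sum zero, no zero entries, and a common sign pattern. For each $j$, choose vectors in $(1,2)^I$,
$$\zeta_j^{\ell,a}\quad(1\le\ell<T,\ 1\le a\le e-2),\qquad \eta_j^\ell\quad(1\le \ell\le T),$$
with the following properties.
\begin{enumerate}
\item The vectors $\one,\zeta_j^{\ell,1},\dots,\zeta_j^{\ell,e-2}$ are a basis of $\mu_j^\perp$, and $\mu_k\cdot\zeta_j^{\ell,a}\ne0$ for $k\ne j$.
\item We have $\mu_k\cdot\eta_j^\ell>0$ for all $k$.
\item All coordinates of $\eta_j^{\ell+1}$ in the basis $\one,\zeta_j^{\ell,1},\dots,\zeta_j^{\ell,e-2},\eta_j^\ell$ of $\R^I$ are nonzero.
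\item No number occurs twice among the entries of all the $\zeta$ and $\eta$.
\end{enumerate}
Generic choices of $\zeta_j^{\ell,a}\in\mu_j^\perp$ near $\frac32\one$, and of $\eta_j^\ell$ near $\frac32\one+\frac14\operatorname{sign}(\mu_1)$, have these properties. Multiply the $\mu_k$ by a large constant, so that the nonzero inner products in (1) and (2) exceed $3$ in absolute value.

The base value of $\gamma_j^\ell$ is $\mu_j$ for $\ell<T$. The base value of $\gamma_j^T$ is $r_j^*\mu_1$, where $r_j^*=(\mu_j\cdot\eta_j^T)/(\mu_1\cdot\eta_j^T)>0$.

\medskip
\emph{Step 2: the relay equation.} Fix $j$ and $2\le \ell\le T$, and write $\eta=\eta_j^\ell$. Let $\alpha\in\R^I$ be the entrywise quotient of the base value of $\gamma_j^{\ell-1}$ by that of $\gamma_j^\ell$. Its entries are positive. For small $t$ we prescribe
\begin{equation}\label{profile}
\sigma(\eta_i+t)=\eta_i+1+\alpha_it+t^2/2\qquad(i\in I).
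\end{equation}
For $\gamma,\gamma'\in\R^I$ near these two base values, define
$$Z_j^\ell(\gamma,\gamma')=\eta+\gamma/\gamma'-\alpha,\qquad R_j^\ell(\gamma,\gamma')=\gamma'\cdot\sigma(Z_j^\ell)-\gamma\cdot Z_j^\ell,$$
where division is entrywise. Dropping indices, we have
\begin{equation}\label{relay}
\gamma'\odot\sigma'(Z)=\gamma,\qquad\text{and hence}\qquad dR=\sigma(Z)\cdot d\gamma'-Z\cdot d\gamma.
\end{equation}
At the base values, $Z=\eta$, $\sigma(Z)=\eta+\one$ and $R=0$.

\medskip
\emph{Step 3: the equation for $y$.} Let $\tau=(\tau_j^{\ell,a})\in\R^N$ vary near $\tau^*=(\zeta_j^{\ell,a})$. For $\ell=1,\dots,T-1$ in turn, define $\gamma_j^\ell(\tau)$ near $\mu_j$ by the equations
\begin{equation}\label{gamma}
\gamma_j^\ell\cdot\one=0,\qquad\gamma_j^\ell\cdot\tau_j^{\ell,a}=0\quad(1\le a\le e-2),
\end{equation}
together with $(\gamma_j^1-\mu_j)\cdot\eta_j^1=0$ if $\ell=1$, and $R_j^\ell(\gamma_j^{\ell-1},\gamma_j^\ell)=0$ if $\ell\ge2$. By \eqref{relay}, (1) and (2), the gradients of these $e$ equations in $\gamma_j^\ell$ are independent. So the implicit function theorem gives a smooth solution. In the same way, define $r_j(\tau)$ near $r_j^*$ by
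$$\gamma_j^T=r_j\mu_1,\qquad R_j^T(\gamma_j^{T-1},\gamma_j^T)=0.$$
Note that $r_j$ depends only on the variables with lower index $j$.

We claim that at $\tau^*$, the partial derivative of $r_j$ in each of these variables is nonzero. Consider the linear forms $\omega_\ell=\eta_j^\ell\cdot d\gamma_j^\ell$ at $\tau^*$. We have $\omega_1=0$ and $\omega_T=(\mu_1\cdot\eta_j^T)\,dr_j$. Using \eqref{relay}, and then differentiating \eqref{gamma}, we find
$$\omega_{\ell+1}=\eta_j^{\ell+1}\cdot d\gamma_j^\ell=\beta\,\omega_\ell-\sum_a\beta_a\,\mu_j\cdot d\tau_j^{\ell,a}.$$
Here $\beta$ and $\beta_a$ are the coefficients of $\eta_j^\ell$ and $\zeta_j^{\ell,a}$ in (3). They are nonzero, as are the entries of $\mu_j$, and $\omega_\ell$ involves only variables from layers before $\ell$. The claim follows by induction.

Define $\lambda(\tau)\in\R^d$ and $\Phi$ by
$$\Phi(\tau,y)=\lambda(\tau)\cdot y=\mu_1\cdot y_I-\sum_j\Delta_jy/r_j(\tau).$$
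Choose $y^*$ with $\Phi(\tau^*,y^*)=0$ and every $\Delta_jy^*\ne0$. By the claim, Lemma \ref{solve}(i) applies. We take $\eps$ small enough for the open conditions below to hold, and obtain $Y$ and functions $\psi_i$.

Let $E\subset(0,1)$ be a finite set containing $1/2$. Its other elements are specified in Step 4, and do not depend on $\tau$ or $y$. By (4), there is a rectified $\sigma\in C^s$ such that
\begin{itemize}
\item \eqref{profile} holds near the entries of $\eta_j^\ell$, for $\ell\geq2$;
\item $\sigma=\psi_i+1$ on the intervals $J_i$ about the entries of $\tau^*$;
\item $\sigma(1)=2$, and $\sigma(z)=z+1$ for $z\ge2$;
\item every element of $E$ is a critical value of $\sigma$.
\end{itemize}

\medskip
\emph{Step 4: the network.} Fix $y\in Y$, and let $\tau$ be the vector of critical values with $\Phi(\tau,y)=0$ given by the lemma. This fixes $\lambda$ and all the $\gamma^\ell$. Put $\gamma^0_j=\mu_j$. Since $V_0=\R^d$, any input is available in layer $1$.

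To specify an input $z\in V(\gamma^{\ell-1})$ in layer $\ell$, we may choose $z_I$ freely. The entries on pair $k$ must then differ by $\Delta=\gamma_k^{\ell-1}\cdot z_I$, and we may translate them together. We use three placements.
\begin{itemize}
\item \emph{Off.} Both entries are negative. The outputs and slopes on the pair are $0$.
\item \emph{Linear.} Both entries exceed $2$. The slopes are $1$, and $\Delta_k\sigma(z)=\Delta$.
\item \emph{Adjusted.} Let $\Delta'=\gamma_k^\ell\cdot\sigma(z_I)$, and suppose $|\Delta'|>3$ and $|\Delta-\Delta'|<1$. Put the larger entry at $|\Delta'|-1$. The smaller one is then negative, so $\Delta_k\sigma(z)=\Delta'$.
\end{itemize}

Every hidden layer has $c$ \emph{pair neurons}. The $j$th has input $\sigma^{-1}(1/2)$ on pair $j$ and $-1$ elsewhere. Its slopes all vanish, and its output is half the indicator vector of the pair.

For $\ell<T$, layer $\ell$ also has the following neurons of \emph{type $j$}, for each $j$.
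\begin{itemize}
\item There are $e-2$ \emph{flat neurons}. For the $a$th, take $z_I$ from the lemma, so that $\sigma(z_I)=\tau_j^{\ell,a}+\one$ and $\sigma'(z_I)=0$. Pair $j$ is off and the other pairs are adjusted.
\item If $\ell\ge2$, there is a \emph{relay}, with $z_I=Z_j^\ell(\gamma_j^{\ell-1},\gamma_j^\ell)$. Pair $j$ is linear and the other pairs are adjusted.
\item If $\ell=1$, there is instead one more flat neuron. Let $v\in V(\gamma^1)$ have $v_I=\eta_j^1$ and $v_k=0$ for $1\le k\le c$. The neuron has output $\frac12\one+\eps'v$, where $\eps'>0$ is a fixed constant small enough that this lies in $(0,1)^d$. Since $v_{\bar j}=\mu_j\cdot\eta_j^1$, the entries of the output on $I\cup\{j,\bar j\}$ do not depend on $\tau$. We put them in $E$.
\end{itemize}
The adjusted placements are possible, because $\Delta$ and $\Delta'$ are both close to $\mu_k\cdot\zeta_j^{\ell,a}$, or both close to $\mu_k\cdot\eta_j^\ell$. Every flat neuron of type $j$ has slope zero on $I\cup\{j,\bar j\}$.

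All these outputs lie in $V(\gamma^\ell)$. For an adjusted pair this is automatic, for an off pair it is \eqref{gamma}, and for a linear pair it is the equation $R_j^\ell=0$. For each $j$, the restrictions to $I$ of $\one$ and the outputs of type $j$ are a basis of $\R^I$, since they are at the base point. So $V_\ell=V(\gamma^\ell)$, and this space is already spanned by $\one$, the pair neurons, and the neurons of any one type.

Layer $T$ has, besides its pair neurons, the following.
\begin{itemize}
\item There are $e-2$ neurons with all pairs off, whose outputs on $I$ are fixed vectors in $(0,1)^I$ that complete $\one$ to a basis of $\mu_1^\perp$. We put their entries in $E$, so all slopes of these neurons vanish.
\item For each $j$ there is a relay of type $j$, with $z_I=Z_j^T(\gamma_j^{T-1},\gamma_j^T)$. Pair $j$ is linear and the other pairs are off.
\end{itemize}
The vector $\one$ and these $d-2$ outputs of layer $T$ are orthogonal to $\lambda$. For a relay this is the equation $R_j^T=0$, and otherwise it is immediate. They are also independent. Indeed, the relay of type $j$ is the only one with $\Delta_j\neq0$, and the remaining vectors are seen to be independent by restricting first to $I$. Hence $V_T=\lambda^\perp$, which contains $y$.

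We have used $ce\le d^2/8$ neurons in each layer $\ell<T$ and $d-2$ in layer $T$. Make all others idle. Choose weights which produce the inputs above and the output $y$. Do this so that each relay of type $j$ has nonzero incoming weights only from pair neurons and neurons of type $j$. We obtain a point $\theta\in M$.

\medskip
\emph{Step 5: criticality.} Let $g_j^\ell\in\R^d$ equal $\gamma_j^\ell$ on $I$, $1$ at $j$, $-1$ at $\bar j$, and $0$ elsewhere. For $1\le\ell<T$ it is orthogonal to $V_\ell$. We show by backward induction that the relay of type $j$ in layer $\ell$ has $\delta\in\R g_j^{\ell-1}$, and that all other hidden neurons have $\delta=0$.

In layer $T$, only relays have nonzero slopes. By \eqref{relay}, the relay of type $j$ has $\sigma'(z)\odot\lambda=g_j^{T-1}/r_j$, as required.

Now let $\ell<T$. Pair neurons and idle neurons have zero slopes. If $u$ has type $j$, then by induction and our choice of weights, $\sum_{u'}w_{uu'}\delta_{u'}$ is a multiple of $g_j^\ell$. If $u$ is flat, then $\sigma'(z_u)\odot g_j^\ell=0$. If $u$ is a relay, then $\sigma'(z_u)\odot g_j^\ell=g_j^{\ell-1}$ by \eqref{relay}. This completes the induction. Since layer $1$ has no relays, \eqref{crit} holds.

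Finally, take $z\in V_{T-1}$ which is positive at exactly one index of $I$, with all pairs off. Then $\lambda\cdot\sigma(z)\neq0$, and Lemma \ref{singular} gives the first statement.

For the second statement, project the distinct inputs injectively to a line. As in \cite[Lemma 3.3]{cooper}, placing a threshold just before each point gives $d$ neurons whose outputs form an invertible triangular matrix. So we can make $V_1=\R^d$, and carry out the construction above in the remaining $T-1$ layers. All $\delta$ vanish in layer $2$, hence in layer $1$, and \eqref{crit} still holds.
\end{proof}

\section{Discussion}

Theorems \ref{suff} and \ref{mainshallow} locate the smoothness threshold for Cooper's theorem exactly, for one hidden layer of width at least $d-2$. It is the same whether one asks that generic labels be regular values or only that $M$ generically be a topological manifold. For wide deep networks, Theorems \ref{suff} and \ref{maindeep} locate it within a factor of $100$, when $p\ge d-1$. For $T\ge3$ they give the order $Td^3$ in every input dimension. The description of the Hessian in \cite{cooper} also fails in our examples: at the global minima we construct, $dF$ has rank $d-1$, so there are only $d-1$ positive eigenvalues.

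For general maps, the sharpness of Sard's hypothesis goes back to \cite{whitney, sard}. Grinberg \cite{grinberg} obtained a simple counterexample by adding two functions of one variable, each with a Cantor set of critical values, and Lemma \ref{solve} is a nonlinear version of that idea. Storing unrelated functions on different intervals of one activation function is a device used by Maiorov and Pinkus \cite{maiorov} in approximation theory. The additional difficulty here is that all the weights of a fully connected network must be critical at once, for an open set of data.

Later work on the locus of global minima has treated smooth activation functions \cite{cooper2} and the minima generated by permutation symmetry \cite{simsek}. The rank of $dF$ has been studied at generic parameters \cite{madden} and in most activation regions of ReLU networks \cite{karhadkar}. We know of no earlier example in which the generic manifold statement fails for a continuously differentiable activation function.

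The fractal nature of our examples is not an accident. Suppose $\sigma$ is $C^1$ and is glued from countably many $C^\infty$ functions on $\R$, along closed intervals that cover the line. At any $\theta$, the value and derivative of $F$ agree with those of a smooth map obtained by replacing each occurrence of $\sigma$ by one of its pieces. There are countably many such maps, so almost every $y$ is a regular value. Thus ELU, squared ReLU and spline smoothings of ReLU all satisfy the conclusion of Cooper's theorem, with $M$ a $C^1$ manifold. They owe this to their piecewise structure, since differentiability and monotonicity alone do not imply it.

We have not determined the best constant in the deep case, the threshold for narrower networks, or the threshold for rectified $\sigma$ when $T=p=1$.

\end{document}
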